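# Metrical Task Systems with Distributional Predictions of Unknown Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui and Dinitz showed that a predicted distribution can be used for ski rental without knowing its Earth Mover's distance from the truth. We determine what is possible for every finite metrical task system, a class that includes paging and $k$-server on finite metrics. The prediction $\hat p$ and the truth $p$ are arbitrary distributions over sequences of at most $T$ requests of $n$ types. The error $\eta$ is their Earth Mover's distance with respect to edit distance.

We give an algorithm that does not know $\eta$ and has expected cost
$$OPT_p+O\Big(\sqrt{D\bar H\cdot OPT_p}+D\bar H\Big),\qquad \bar H=\bar\eta\ln\frac{enT}{\bar\eta},\quad \bar\eta=\max(\eta,1).$$
Here $OPT_p$ is the expected cost of the optimal online policy for $p$, and $D$ is the diameter of the system. The same algorithm can be given arbitrarily small additive loss when $p=\hat p$, at a logarithmic price. It also preserves the competitive ratio of any given algorithm up to a factor $1+o(1)$. A variant recovers the ski rental bound as a special case.

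The dependence on the error is optimal for each task system individually. Either the system has a 1-competitive algorithm, and predictions are unnecessary, or its minimax loss is $\Theta(\sqrt{T\eta\ln(eT/\eta)})$ for $1\le\eta\le T$, even for algorithms that know $\eta$.

## 1 Introduction

An algorithm with predictions should be nearly optimal when its prediction is correct (*consistency*), degrade gradually with the error (*smoothness*), and keep a worst-case guarantee (*robustness*) [LV21]. Since forecasting models output distributions, it is natural to let both the prediction and the truth be distributions over inputs.

Cui and Dinitz [CD26] developed this model for ski rental with buying cost $b$. They measure error by the Earth Mover's distance $\eta$, hide $\eta$ from the algorithm, and compete with the optimal online policy for the true distribution. Their algorithm has additive loss $O(\min(\sqrt b\max(\eta,1),\,b\log b))$. Does this model support such guarantees for online problems in general?

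There is good reason for doubt. A skier only ever learns that the season has not ended. In most other problems, early requests carry information about later ones, and this causes two difficulties.

First, the optimal policy for the prediction is fragile. If the prediction says that the first request determines which of two workloads follows, one wrong request can mislead this policy forever.

Second, the benchmark is fragile. Consider two ski seasons, each needing its own skis. The prediction says that the first lasts one day, and that the second lasts $b/2$ or $2b$ days with equal probability. Under one possible truth, the first season has an extra day exactly when the second is long. Under another, it has an extra day exactly when the second is short. Both are at distance $1/2$ from the prediction. A policy that knows the truth pays $3b/4$ for the second season, while every algorithm pays at least $b$ on average over the two truths. So with two seasons, constant error already forces loss $b/4$. For reasons of this kind, multistage stochastic optimization uses a stronger, *adapted* Wasserstein distance [PP12].

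We show that the ordinary Earth Mover's distance nevertheless suffices for all finite metrical task systems. The reason is that $\eta$ edits carry only about $\eta\log(nT/\eta)$ bits, and the value of these bits can be bounded. We also show that an adversary can realize this value, up to a constant factor, in every nontrivial system.

Earlier results for task systems predict actions or finitely many candidate inputs, or assume i.i.d. or Markov requests (Section 2.3). To our knowledge, none bounds the loss against the optimal policy by the Earth Mover's error of an arbitrary predicted distribution.

## 2 Our results and contributions

### 2.1 Problem setup and definitions

A *metrical task system* [BLS92] has a finite metric space $(S,d)$ of diameter $D>0$, a start state $s_0$, and an alphabet $\Sigma$ of $n$ request types. Request $a$ has service cost $a(s)\in[0,\infty]$ in state $s$. After seeing request $x_t$, the algorithm picks a state $s_t$ and pays $d(s_{t-1},s_t)+x_t(s_t)$. It is not told when the input will end.

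We normalize so that $\min_s a(s)=0$ for every $a$, which does not change the difference between the costs of two algorithms. For paging, $n$ is the number of pages and $D$ is at most the cache size.

A *policy* is a deterministic online algorithm, that is, a map $\pi:\Sigma^*\to S$ giving the state after each prefix. We may assume that policies never pay an infinite service cost. An *algorithm* is a random policy. We write $c(A,x)$ for the expected cost of $A$ on input $x$, and $c(A,p)=\mathbb E_{x\sim p}\,c(A,x)$.

The truth $p$ and the prediction $\hat p$ are distributions on the set $\Sigma^{\le T}$ of words of length at most $T$. Let $\mathrm{ed}(x,y)$ be the least number of insertions, deletions and substitutions turning $x$ into $y$. The prediction error is
$$\eta=EMD(\hat p,p)=\min\ \mathbb E\,\mathrm{ed}(X,Y),$$
where the minimum is over couplings of $X\sim\hat p$ and $Y\sim p$. Define
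$$H(t)=t\ln\frac{enT}{t},\qquad H(0)=0,\qquad \bar H=H(\max(\eta,1)).$$
The function $H$ is increasing and concave on $[0,T]$, where it satisfies $H(t)\ge t$.

**Benchmark: the optimal policy for the truth.** Following [CD26], let $OPT_p=\min_\pi c(\pi,p)$. The *loss* of $A$ is $c(A,p)-OPT_p$. Always moving to a state of zero service cost shows that $OPT_p\le DT$. Hidden constants are universal unless we say otherwise.

### 2.2 Our results

**Main upper bound.** One algorithm achieves all three guarantees.

**Theorem 1.** *Fix a task system, an algorithm $R$, and $\delta\in(0,1]$. There is an algorithm $ALG$ that receives $\hat p$, has no information about $\eta$, and satisfies the following.*

*(a) Consistency. If $p=\hat p$, its loss is at most $\delta D$.*

*(b) Smoothness. For every $p$, with $K=\bar H+\ln(1/\delta)$,*
$$c(ALG,p)-OPT_p=O\Big(\sqrt{DK\cdot OPT_p}+DK\Big).$$

*(c) Robustness. For every input $y$ and every $\varepsilon\in(0,1]$,*
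$$c(ALG,y)\le(1+\varepsilon)\,c(R,y)+O\Big(\frac D\varepsilon\ln\frac2{\delta\varepsilon}\Big).$$

Thus $ALG$ is within a factor $1+o(1)$ of the optimal policy whenever $DK=o(OPT_p)$. The bound does not depend on the number of states, or on the support size or correlations of either distribution. Our guarantees concern cost, and we make no claim about running time.

Theorem 1 follows from a statement with no distributions in it: every policy can be made stable under edits.

**Theorem 2.** *For every policy $\pi$, algorithm $R$, and $\delta\in(0,1]$, there is an algorithm $\tilde\pi$ that satisfies the bound in Theorem 1(c), has $c(\tilde\pi,y)\le c(\pi,y)+\delta D$ for all $y$, and has*
$$c(\tilde\pi,y)\le(1+\varepsilon)\,c(\pi,x)+O\Big(\frac D\varepsilon\Big(H(\mathrm{ed}(x,y))+\ln\frac2{\delta\varepsilon}\Big)\Big)\tag{1}$$
*for all $x,y\in\Sigma^{\le T}$ and all $\varepsilon\in(0,1]$.*

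We use Theorem 2 once for each difficulty in the introduction. Stabilizing the optimal policy for $\hat p$ gives our algorithm. Stabilizing the optimal policy for $p$ controls the benchmark. In particular, it gives $|OPT_p-OPT_{\hat p}|=O(D\sqrt{T\bar H})$.

**Further guarantees.** Smoothness alone needs no randomization (Appendix A).

**Theorem 3.** *There is a deterministic algorithm that receives $\hat p$ and $T$ and has loss $O(\sqrt{D\bar H\cdot OPT_p}+D\bar H)$ for every $p$.*

Errors at the end of the input cannot signal anything about what follows. They can be charged at a rate that does not involve $D$ (Appendix B).

**Theorem 4.** *Suppose all service costs are at most 1, and let $\tau\in(0,1]$. There is an algorithm $ALG_\tau$ with $c(ALG_\tau,y)\le(1+\tau)c(ALG,y)$ for all $y$ and the following property. Suppose there are random words $X,U,Y,V$ whose concatenations satisfy $XU\sim\hat p$ and $YV\sim p$. Put $\eta'=\mathbb E\,\mathrm{ed}(X,Y)$ and $\zeta=\mathbb E(|U|+|V|)$. Then the loss is*
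$$O(\tau\cdot OPT_p+\zeta/\tau+\mathcal E).$$
*Here $\mathcal E=\delta D$ if $\eta'=0$. Otherwise $\mathcal E$ is the bound of Theorem 1(b) with $\eta'$ in place of $\eta$.*

In ski rental all errors are at the end. Taking $\tau=\delta=1/\sqrt b$ recovers the bound of [CD26, Theorem 1], though with a randomized algorithm.

**Lower bounds.** Let $\mathcal L(T,\eta)$ be the minimax loss over pairs with $EMD(\hat p,p)\le\eta$, when the algorithm may be randomized and is told $\hat p$, $T$ and $\eta$. Call a system *trivial* if some policy stays within an additive constant of the offline optimum on all inputs. Our second main result determines the minimax rate of every system.

**Theorem 5.** *A trivial task system has $\mathcal L(T,\eta)=O(1)$. Every other task system has*
$$\mathcal L(T,\eta)=\Theta\Big(\sqrt{T\eta\ln(eT/\eta)}\Big)$$
*for all sufficiently large $T$ and all $1\le\eta\le T$. The constants and the threshold on $T$ depend only on the system.*

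For $k\ge2$, the $k$-server problem is nontrivial on every finite metric with more than $k$ points, since its deterministic competitive ratio is at least $k$ [MMS90]. This includes paging. Theorem 1 attains the minimax rate without knowing $\eta$, so in this range knowing the error is worth only a constant factor.

The dependence on $D$, $n$ and $OPT_p$ is also necessary, as are both terms of the bound (Appendix C).

**Theorem 6.** *Let $D>0$. In each case below there are a task system of diameter $D$ with $n$ request types and a prediction $\hat p$ such that every algorithm has the stated loss on some $p$ with $EMD(\hat p,p)\le\eta$.*

*(a) If $n\ge5$, $1\le\eta\le T$, and $m$ is an integer with $192\le m\le T/6$, the loss is $\Omega(D\min(m,\sqrt{mH(\eta)}))$ and $OPT_p\le2Dm$. The system has two states.*

*(b) If $n=T$ is sufficiently large and $1\le\eta\le\sqrt T$, the loss is $\Omega(DH(\eta))$ and $OPT_p\le D$.*

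### 2.3 Related work

The closest work is [CD26], whose model we adopt. Besbes, Ma and Mouchtaki [BMM25] treat ski rental with a known error bound, and Kim and Fan [KF26] study its competitive ratio under distributional advice. Dinitz et al. [DIL+24] use Earth Mover's error for binary search. In these problems the unknown is a single number.

For task systems, Antoniadis et al. [ACE+23] use predicted actions. Coester and Tudose [CT26] learn nearly optimal policies from samples of the true i.i.d. or Markov source. For paging with cache size $k$, Eliáš et al. [EKMM24], building on [EKS21], take $\ell$ candidate sequences and obtain additive regret $O(\mu+k\log\ell)$ against the offline optimum. Here $\mu$ is the Hamming distance to the closest candidate. For the support of a source of positive entropy rate, $\log\ell$ is linear in $T$. Edit distance appears as an error measure for weighted paging in [JPS20], and Reineke and Salinger [RS15] study the sensitivity of paging algorithms to edits.

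Adapted Wasserstein distances have been bounded by ordinary ones under regularity assumptions on the measures [BLPW24, AHP25]. We instead use the finite alphabet and bounded diameter. Counting nearby sequences is also the classical route to Wasserstein continuity of entropy; see [PW16].

Combining online algorithms by multiplicative weights is due to Blum and Burch [BB00]. Negligible regret to one distinguished expert was obtained by Kapralov and Panigrahy [KP11], and with switching costs by Daniely and Mansour [DM19]. Lemma 7 is a variant whose bound scales with cost instead of time. It uses several learning rates, as in [CLW21]. The proof of Theorem 3 parallels loss bounds for Bayesian mixtures [MF98, Hut03]. Our lower bounds are related to advice complexity [Mik16] and to signalling through deliberate errors [GHN06].

## 3 Main algorithm

The algorithm runs a policy $\pi$ on many randomly edited copies of the input, and shifts probability toward the copies on which $\pi$ does well.

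For $\theta\le1/4$, the *editor* $G_\theta$ keeps a word $z$, initially empty. When a request $a$ arrives, it draws independent instructions until $a$ is served.

- **Insert** (probability $\theta$): append a uniformly random letter to $z$, and draw again.
- **Skip** (probability $\theta$): leave $z$ unchanged and serve $a$ in a state of zero service cost.
- **Copy** (probability $1-2\theta$): append $a$ to $z$ and serve it in state $\pi(z)$.

> **Algorithm 1 (Main algorithm)**
>
> 1. Let $\pi$ be an optimal policy for $\hat p$. Draw the random bits of $R$, making it a policy.
> 2. Let $G$ run $R$ with probability $1/2$, and run $G_\theta$ with probability $\theta$ for each $\theta\in\{1/4,1/8,\dots\}$.
> 3. An *expert* is a pair consisting of a random seed of $G$ and a rate $\gamma\in\{1/4,1/8,\dots\}$. Let $P_0$ be the product of the law of the seed with the weights $\delta\gamma^2$.
> 4. Combine $\pi$ with these experts by Lemma 7.

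For an arbitrary policy $\pi$, the same construction defines the algorithm $\tilde\pi$ of Theorem 2. We begin with the combination step.

**Lemma 7.** *Let $\pi$ be a policy and let $(\pi_\omega)_{\omega\in\Omega}$ be a measurable family of policies with rates $\gamma_\omega\in(0,1/4]$. Let $P_0$ be a measure on $\Omega$ of mass at most 1, with $\Psi=\int(1+1/\gamma_\omega)\,dP_0<\infty$. There is an algorithm $A$ such that for every input $y$, some number $\Lambda(y)\le c(\pi,y)$ satisfies $c(A,y)\le\Lambda(y)+\Psi D$ and*
$$\int\exp\Big(\frac{\gamma_\omega}{D}\big[(1-2\gamma_\omega)\Lambda(y)-c(\pi_\omega,y)\big]\Big)\,dP_0\le1.\tag{2}$$

*Proof.* Scale so that $D=1$. Let $\ell_t^*$ and $\ell_t(\omega)$ be the costs of $\pi$ and $\pi_\omega$ at step $t$, movement included. They are bounded, and they are known before we must move. Define
$$dP_t=e^{\gamma_\omega u_t(\omega)}\,dP_{t-1},\qquad u_t(\omega)=(1-2\gamma_\omega)\lambda_t-\ell_t(\omega),$$
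where $\lambda_t$ is the largest number in $[0,\ell_t^*]$ for which the mass $m_t=P_t(\Omega)$ is at most 1. The value 0 is feasible and the mass is continuous in $\lambda_t$. Hence $\lambda_t=\ell_t^*$ or $m_t=1$, and in both cases
$$(1-m_t)\ell_t^*=(1-m_t)\lambda_t.$$
Let $\Lambda=\sum_t\lambda_t\le c(\pi,y)$. The left side of (2) is the final mass, so (2) holds.

At step $t$, the algorithm occupies the state of a random *leader*. The leader is distributed according to $P_t$, with the remaining mass $1-m_t$ on $\pi$. We couple consecutive leaders so that they differ with probability equal to the total variation distance between their laws. This probability is at most
$$\|P_t-P_{t-1}\|_1=2(P_t-P_{t-1})^+(\Omega)+m_{t-1}-m_t.$$
The algorithm pays at most the step cost of the new leader, plus 1 if the leader changed.

Since $1-e^{-v}\le v$ for all real $v$, we have $dP_t-dP_{t-1}\le\gamma_\omega u_t\,dP_t$. Using $u_t\le\lambda_t$ and $\lambda_t\ge0$ gives
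$$(P_t-P_{t-1})^+(\Omega)\le\lambda_t\int\gamma_\omega\,dP_t.$$
For the potential $\Phi_t=\int\gamma_\omega^{-1}dP_t$, the same inequality gives
$$\Phi_t-\Phi_{t-1}\le\int u_t\,dP_t=\lambda_tm_t-2\lambda_t\int\gamma_\omega\,dP_t-\int\ell_t\,dP_t.$$
Therefore the expected cost of step $t$ is at most
$$\int\ell_t\,dP_t+(1-m_t)\lambda_t+2\lambda_t\int\gamma_\omega\,dP_t+m_{t-1}-m_t\ \le\ \lambda_t+(\Phi_{t-1}+m_{t-1})-(\Phi_t+m_t).$$
Summing over $t$ and using $\Phi_0+m_0=\Psi$ proves the lemma. ∎

Next we show that the editors have a reasonable chance of undoing any given set of edits.

**Lemma 8.** *Let $x,y\in\Sigma^{\le T}$ and $k=\mathrm{ed}(x,y)\ge1$. With probability at least $e^{-O(H(k))}$, the algorithm $G$ pays at most $c(\pi,x)+2Dk$ on $y$.*

*Proof.* Read an optimal alignment of $y$ with $x$ from left to right. Treat a substitution as an insert followed by a skip, and drop inserts after the last letter of $y$. This gives a list of instructions under which $z$ is always a prefix of $x$. It has at most $k$ inserts, at most $k$ skips and at most $T$ copies.

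Suppose an editor draws this list. At copy steps it occupies a subsequence of the states of $\pi$ on $x$, and pays the same service costs as $\pi$ does there. Each skip adds a detour of length at most $2D$ and no service cost. By the triangle inequality, the total is at most $c(\pi,x)+2Dk$.

Since $k\le T$, one available value of $\theta$ lies in $(k/(8T),\,k/(4T)]$. It satisfies $(1-2\theta)^T\ge e^{-4\theta T}\ge e^{-k}$. The probability of choosing this editor and drawing the list is at least
$$\theta\,(\theta/n)^k\,\theta^k\,e^{-k}\ge\exp\big(-3k\ln(8T/k)-k\ln n-k\big)=e^{-O(H(k))}.\qquad∎$$

*Proof of Theorem 2.* Our weights have
$$\Psi=\delta\sum_\gamma(\gamma^2+\gamma)=\tfrac7{12}\delta\le\delta.$$
So $P_0$ has mass at most 1, and Lemma 7 gives $c(\tilde\pi,y)\le c(\pi,y)+\delta D$.

Suppose $G$ pays at most $L$ on $y$ with probability at least $e^{-h}$. Restrict the integral (2) to these seeds and to one rate $\gamma$. Taking logarithms,
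$$(1-2\gamma)\Lambda(y)\le L+\frac D\gamma\Big(h+\ln\frac1{\delta\gamma^2}\Big).$$
Choose the rate $\gamma\in(\varepsilon/8,\varepsilon/4]$. Then $1/(1-2\gamma)\le1+4\gamma\le1+\varepsilon$, so
$$c(\tilde\pi,y)\le(1+\varepsilon)L+O\Big(\frac D\varepsilon\Big(h+\ln\frac2{\delta\varepsilon}\Big)\Big).$$

For $x\ne y$, Lemma 8 and $k\le H(k)$ now give (1). For $x=y$, (1) follows from $c(\tilde\pi,y)\le c(\pi,y)+\delta D$. Finally, take $h=\ln2$ and let $L$ be the cost of $R$. Averaging over the bits of $R$ gives robustness. ∎

*Proof of Theorem 1.* Parts (a) and (c) are immediate from Theorem 2.

For (b), let $(X,Y)$ be an optimal coupling. By concavity, $\mathbb E\,H(\mathrm{ed}(X,Y))\le H(\eta)$. Taking expectations in (1),
$$c(ALG,p)\le(1+\varepsilon)OPT_{\hat p}+\Gamma,\qquad \Gamma=O\Big(\frac D\varepsilon\Big(H(\eta)+\ln\frac2{\delta\varepsilon}\Big)\Big).\tag{3}$$
Now stabilize an optimal policy for $p$, and apply (1) with the roles of $X$ and $Y$ exchanged. The resulting algorithm costs at least $OPT_{\hat p}$ under $\hat p$. Hence
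$$OPT_{\hat p}\le(1+\varepsilon)OPT_p+\Gamma.\tag{4}$$

Together, (3) and (4) bound the loss by $3\varepsilon\,OPT_p+3\Gamma$. Take $\varepsilon=1$ if $OPT_p\le DK$, and $\varepsilon=\sqrt{DK/OPT_p}$ otherwise. This choice is made only in the analysis. Since $OPT_p\le DT$ and $K\ge\ln(eT)$, we have $\varepsilon\ge T^{-1/2}$ and $\ln(2/\varepsilon)\le K$. Thus $\Gamma=O(DK/\varepsilon)$, which gives (b). ∎

## 4 A lower bound for every task system

The proof of Theorem 5 has two parts. First we show that edits can give the benchmark advice that the algorithm cannot read. Then we show that, in every nontrivial system, one bit of advice about $m$ requests can be worth $\Omega(\sqrt m)$.

For a distribution $\mu$ on words of a fixed length, define the *advantage* of policies $\sigma_1,\dots,\sigma_M$ to be
$$\Delta=OPT_\mu-\mathbb E_{W\sim\mu}\min_i c(\sigma_i,W).$$

**Lemma 9.** *Suppose $M$ policies have advantage $\Delta$ under $\mu$. Suppose also that $M^h$ distinct words lie within Hamming distance $k$ of a word $u$. Let $\hat p$ be the law of $uW_1\cdots W_h$, where the $W_i\sim\mu$ are independent. Then every algorithm given $\hat p$ has loss at least $h(\Delta-2D)$ on some $p$ with $EMD(\hat p,p)\le k$.*

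*Proof.* Index the nearby words as $u_i$ for $i\in\mathbb Z_{M^h}$. Write $W=W_1\cdots W_h$, and let $I(W)\in\mathbb Z_{M^h}$ encode the index of a best policy for each segment. For each key $j\in\mathbb Z_{M^h}$, let $p_j$ be the law of $u_{I(W)+j}\,W$. Then $EMD(\hat p,p_j)\le k$.

For a uniformly random key, the prefix has the uniform law $\nu$ on the words $u_i$ and is independent of $W$. Each segment is thus independent of everything before it. Changing the starting state saves at most $D$ on a segment. So the algorithm's cost, averaged over keys, is at least
$$OPT_\nu+h(OPT_\mu-D).$$

A policy that knows $j$ can serve the prefix with an optimal policy for $\nu$, decode $I(W)$, and follow the best $\sigma_i$ in each segment. Hence the average of $OPT_{p_j}$ is at most
$$OPT_\nu+h(OPT_\mu-\Delta+D).$$
Subtracting proves the claim for some key. ∎

Now fix a nontrivial system. In the rest of this section, constants may depend on it. Note that $n\ge2$, since with one request type a policy can pay at most $D$ in total.

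Let $F(w)$ be the offline optimum for $w$ when the starting state may be chosen freely. It satisfies $F(uv)\le F(u)+F(v)+D$.

**Lemma 10.** *There is a length $L$ with the following property. For any collection of at most $|S|$ policies, each with its own starting state, some $w\in\Sigma^L$ costs each of them at least $F(w)+3D$.*

*Proof.* There is an $\ell$ such that every policy starting at $s_0$ exceeds the offline optimum by more than $6D$ on some word of length at most $\ell$. Otherwise, since policies have finitely many restrictions to $\Sigma^{\le\ell}$ for each $\ell$, König's lemma would give one policy within $6D$ on all words. This would make the system trivial. It follows that a policy starting anywhere pays at least $F(v)+5D$ on some word $v$ with $|v|\le\ell$.

Choose $v_1,v_2,\dots$ in order, where $v_i$ is such a word for the continuation of policy $i$ after $v_1\cdots v_{i-1}$. Concatenate them and pad to a word $w$ of length $L=|S|\ell$. Writing $w=uv_iu'$, policy $i$ pays at least
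$$F(u)+F(v_i)+5D+F(u')\ge F(w)+3D.\qquad∎$$

We consider inputs made of i.i.d. *blocks* from $\Sigma^L$. Let $\mathcal P$ be the set of distributions with full support on $\Sigma^L$. This set is convex, hence connected.

A *controller* $\alpha$ consists of a nonempty set $Q_\alpha\subseteq S$ and, for each $s\in Q_\alpha$, a policy for one block starting at $s$. On block $w$ this policy pays $c_\alpha(s,w)$ and ends in a state $s\cdot w$. We require that $s\cdot w\in Q_\alpha$, and that the graph with edges $s\to s\cdot w$ be strongly connected. There are finitely many controllers.

Under $\mu\in\mathcal P$, the states between blocks form an irreducible Markov chain. Let $g_\alpha(\mu)$ be the stationary expected cost per block. It is continuous on $\mathcal P$, because the stationary law is unique and depends continuously on the transition matrix. Put $g(\mu)=\min_\alpha g_\alpha(\mu)$.

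We use the Poisson equation [Put94]: if $P$ is an irreducible stochastic matrix and $f$ has stationary mean zero, then $f+P\psi-\psi=0$ for some $\psi$. By telescoping, it shows that $\alpha$ has expected cost $mg_\alpha(\mu)+O(1)$ on $m$ blocks from any state of $Q_\alpha$, for each fixed $\mu$.

The next lemma is standard for average-cost decision processes; compare [CT26, Claims 4 and 5].

**Lemma 11.** *For all $\mu\in\mathcal P$ and all $m$, we have $OPT_{\mu^{\otimes m}}\ge mg(\mu)-D$.*

*Proof.* For $\phi:S\to\mathbb R$, let $\mathcal B\phi(s)$ be the minimum, over one-block policies starting at $s$, of the expectation of the block cost plus $\phi$ at the final state. Any two values of $\mathcal B\phi$ differ by at most $D$.

Consider the compact convex set of functions that vanish at $s_0$ and have oscillation at most $D$. The continuous map $\phi\mapsto\mathcal B\phi-\mathcal B\phi(s_0)$ preserves it. Brouwer's theorem gives a $\phi$ in this set and a constant $\rho$ with $\mathcal B\phi=\phi+\rho$.

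By telescoping, every policy pays at least $m\rho-D$ in expectation. The minimizing one-block policies, restricted to a closed strongly connected set of states, form a controller with stationary cost $\rho$. So $\rho\ge g(\mu)$. ∎

The key step is to find a distribution under which two different controllers are exactly tied.

**Lemma 12.** *There are $\mu\in\mathcal P$ and controllers $\alpha,\beta$ such that $g_\alpha(\mu)=g_\beta(\mu)=g(\mu)$, but $g_\alpha$ and $g_\beta$ are different functions on $\mathcal P$.*

*Proof.* We first show that no controller $\alpha$ is optimal on all of $\mathcal P$. Apply Lemma 10 to its one-block policies, obtaining a block $w$. Then
$$g_\alpha(\mu)\ge\mu(w)\,(F(w)+3D).$$
Another policy follows an optimal schedule for $w$ as long as the current block agrees with $w$. For the rest of that block it uses states of zero service cost. Applying Lemma 11 with $m\to\infty$ gives
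$$g(\mu)\le F(w)+D+(1-\mu(w))LD.$$
Thus $g(\mu)<g_\alpha(\mu)$ when $\mu(w)$ is close to 1.

Choose $\alpha$ for which $Z=\{\mu\in\mathcal P:g_\alpha(\mu)=g(\mu)\}$ is nonempty. This is a proper closed subset of the connected space $\mathcal P$, so it is not open. Some $\mu\in Z$ is therefore a limit of points outside $Z$. One controller $\beta$ is optimal at infinitely many of these points. It has $g_\beta<g_\alpha$ there, and by continuity it is optimal at $\mu$. ∎

**Lemma 13.** *There are $\mu\in\mathcal P$, $\kappa>0$ and $m_0$ such that, for every $m\ge m_0$, two policies have advantage at least $2D+\kappa\sqrt m$ under $\mu^{\otimes m}$.*

*Proof.* Take $\mu,\alpha,\beta$ from Lemma 12 and run both controllers on the same blocks. Choose a closed strongly connected set $C\subseteq Q_\alpha\times Q_\beta$ of the joint chain. For $z=(s,s')\in C$, let
$$f(z,w)=c_\alpha(s,w)-c_\beta(s',w).$$
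Under any $\mu'\in\mathcal P$, the chain on $C$ is irreducible, and the marginals of its stationary law are the stationary laws of $\alpha$ and $\beta$. So the stationary mean of $f$ is $g_\alpha(\mu')-g_\beta(\mu')$.

Under $\mu$ this mean is zero. The Poisson equation gives $\psi$ such that
$$\xi(z,w)=f(z,w)+\psi(z\cdot w)-\psi(z)$$
has mean zero over $w\sim\mu$ for every $z\in C$.

The function $\xi$ is not identically zero. If it were, $f$ would have stationary mean zero under every $\mu'$, contradicting $g_\alpha\ne g_\beta$. Since $\mu$ and the stationary law on $C$ have full support, the stationary mean $v$ of $\xi^2$ is positive.

Start from the stationary law, and let $M_m$ be the sum of $\xi$ over $m$ blocks. This is a martingale with bounded increments. Hence $\mathbb EM_m^2=vm$, and Azuma's inequality gives $\mathbb EM_m^4=O(m^2)$. By Hölder's inequality,
$$\mathbb E|M_m|\ge\frac{(\mathbb EM_m^2)^{3/2}}{(\mathbb EM_m^4)^{1/2}}=\Omega(\sqrt m).\tag{5}$$

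Fix a starting pair for which the conditional mean of $|M_m|$ is at least this large. Let $C_\alpha,C_\beta$ be the costs of the two policies that start at $s_0$ and imitate the controllers run from this pair. Each has mean $mg(\mu)+O(1)$, and $C_\alpha-C_\beta=M_m+O(1)$. Therefore
$$\mathbb E\min(C_\alpha,C_\beta)=\tfrac12\mathbb E(C_\alpha+C_\beta)-\tfrac12\mathbb E|C_\alpha-C_\beta|\le mg(\mu)-\Omega(\sqrt m)+O(1).$$
Lemma 11 completes the proof. ∎

*Proof of Theorem 5.* The trivial case holds because $OPT_p$ is at least the expected offline optimum. In the other case, the upper bound is Theorem 1(b) with $\delta=1$, using $OPT_p\le DT$ and $\eta\ln(eT/\eta)\le T$.

For the lower bound, set
$$T_1=\lfloor T/2\rfloor,\qquad k=\min(\lfloor\eta\rfloor,\lfloor T_1/2\rfloor),\qquad B=\lfloor k\log_2(T_1/k)\rfloor.\tag{6}$$
A word of length $T_1$ has at least $\binom{T_1}{k}\ge2^B$ words within Hamming distance $k$. For large $T$, we have $k\ge\eta/8$ and $T_1/k\ge\max(2,T/(3\eta))$. Hence $B=\Omega(\eta\ln(eT/\eta))$.

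Let $h=\min(B,\lfloor T_1/(Lm_0)\rfloor)$ and $m=\lfloor T_1/(Lh)\rfloor\ge m_0$. Since $\eta\ln(eT/\eta)\le T$, we still have $h=\Omega(\eta\ln(eT/\eta))$. Apply Lemma 9 to $\mu^{\otimes m}$ and the two policies of Lemma 13. The inputs have length $T_1+hmL\le T$, and the loss is at least
$$h\kappa\sqrt m=\Omega(\sqrt{Th})=\Omega\Big(\sqrt{T\eta\ln(eT/\eta)}\Big).\qquad∎$$

## References

- [ACE+23] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, B. Simon. Online metric algorithms with untrusted predictions. *ACM Trans. Algorithms*, 2023.
- [AHP25] B. Acciaio, S. Hou, G. Pammer. Estimating causal distances with non-causal ones. arXiv:2506.22421.
- [BB00] A. Blum, C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 2000.
- [BLPW24] J. Blanchet, M. Larsson, J. Park, J. Wiesel. Bounding adapted Wasserstein metrics. arXiv:2407.21492.
- [BLS92] A. Borodin, N. Linial, M. Saks. An optimal on-line algorithm for metrical task system. *J. ACM*, 1992.
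- [BMM25] O. Besbes, W. Ma, O. Mouchtaki. Beyond IID: data-driven decision making in heterogeneous environments. *Management Science*, 2025.
- [CD26] Q. Cui, M. Dinitz. Ski rental with distributional predictions of unknown quality. arXiv:2602.21104.
- [CLW21] L. Chen, H. Luo, C.-Y. Wei. Impossible tuning made possible: a new expert algorithm and its applications. *COLT*, 2021.
- [CT26] C. Coester, A. Tudose. Markov metrical task systems. arXiv:2611.37867.
- [DIL+24] M. Dinitz, S. Im, T. Lavastida, B. Moseley, A. Niaparast, S. Vassilvitskii. Binary search with distributional predictions. *NeurIPS*, 2024.
- [DM19] A. Daniely, Y. Mansour. Competitive ratio versus regret minimization: achieving the best of both worlds. arXiv:1904.03602.
- [EKMM24] M. Eliáš, H. Kaplan, Y. Mansour, S. Moran. Learning-augmented algorithms with explicit predictors. arXiv:2403.07413.
- [EKS21] Y. Emek, S. Kutten, Y. Shi. Online paging with a vanishing regret. *ITCS*, 2021.
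- [GHN06] O. Gossner, P. Hernández, A. Neyman. Optimal use of communication resources. *Econometrica*, 2006.
- [Hut03] M. Hutter. Convergence and loss bounds for Bayesian sequence prediction. *IEEE Trans. Inf. Theory*, 2003.
- [JPS20] Z. Jiang, D. Panigrahi, K. Sun. Online algorithms for weighted paging with predictions. arXiv:2006.09509.
- [KF26] J. Kim, C. Fan. Robust and consistent ski rental with distributional advice. arXiv:2603.29233.
- [KP11] M. Kapralov, R. Panigrahy. Prediction strategies without loss. *NeurIPS*, 2011.
- [LV21] T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. *J. ACM*, 2021.
- [MF98] N. Merhav, M. Feder. Universal prediction. *IEEE Trans. Inf. Theory*, 1998.
- [Mik16] J. W. Mikkelsen. Randomization can be as helpful as a glimpse of the future in online computation. *ICALP*, 2016.
- [MMS90] M. Manasse, L. McGeoch, D. Sleator. Competitive algorithms for server problems. *J. Algorithms*, 1990.
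- [PP12] G. Pflug, A. Pichler. A distance for multistage stochastic optimization models. *SIAM J. Optim.*, 2012.
- [Put94] M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- [PW16] Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*, 2016.
- [RS15] J. Reineke, A. Salinger. On the smoothness of paging algorithms. arXiv:1510.03362.

## A Deterministic algorithm

The algorithm blurs the prediction and then optimizes for it. Given $x$, choose $k$ uniformly from $\{0,\dots,T\}$, and then choose a uniform word of $\Sigma^{\le T}$ within edit distance $k$ of $x$. Call the resulting law $N(\cdot\mid x)$. The algorithm is an optimal policy $\pi$ for
$$q(y)=\sum_x\hat p(x)N(y\mid x).$$

*Proof of Theorem 3.* A word within distance $k\ge1$ of $x$ is described by a script of at most $2T$ instructions. At most $k$ of them are not copies, and each of those has at most $2n+1\le3n$ possibilities. So there are at most $(2eT/k)^k(3n)^k\le e^{3H(k)}$ such words. Therefore
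$$\ln\frac1{N(y\mid x)}\le\ln(T+1)+3H(\mathrm{ed}(x,y)).\tag{7}$$

Let $\sigma$ be optimal for $p$, fix $\gamma\in(0,1/4]$, and put
$$Z(y)=\frac\gamma D\big[(1-2\gamma)c(\pi,y)-c(\sigma,y)\big].$$
For $u\ge0$, apply Lemma 7 with the single expert $\sigma$, of rate $\gamma$ and mass $e^{-u}$. From (2) and $\Lambda(y)\le c(\pi,y)$,
$$(Z(y)-u)^+\le\frac{\gamma(1-2\gamma)}D\,\big(c(\pi,y)-\Lambda(y)\big).$$
The combined algorithm cannot beat $\pi$ under $q$, so $\mathbb E_q[c(\pi,y)-\Lambda(y)]\le De^{-u}(1+1/\gamma)$. Hence $\mathbb E_q(Z-u)^+\le e^{-u}$. Taylor's formula gives
$$e^{z/2}\le1+\frac{z^+}2+\frac14\int_0^\infty e^{u/2}(z-u)^+\,du,$$
and so $\mathbb E_qe^{Z/2}\le2$.

For an optimal coupling $(X,Y)$, we have $\Pr[X=x,Y=y]\le\hat p(x)$. Thus
$$\mathbb E\big[e^{Z(Y)/2}N(Y\mid X)\big]\le\mathbb E_qe^{Z/2}\le2.$$
Jensen's inequality, (7) and the concavity of $H$ give $\mathbb EZ(Y)=O(\bar H)$. That is,
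$$(1-2\gamma)c(\pi,p)\le OPT_p+O(D\bar H/\gamma).$$
Taking $\gamma=\min(1/4,\sqrt{D\bar H/OPT_p})$ proves the theorem. ∎

## B Errors at the end of the input

We use a randomized version of the purchase delay of [CD26]. Given an algorithm $A$, the *slowed* algorithm $A_\tau$ simulates $A$. If $A$ serves the current request at distance $r$ from the position of $A_\tau$, then $A_\tau$ moves there with probability $\min(1,1/(\tau r))$. Otherwise it stays where it is.

**Lemma 14.** *If service costs are at most 1, then $c(A_\tau,yv)\le(1+\tau)c(A,y)+2|v|/\tau$ for all words $y,v$.*

*Proof.* The states visited by $A_\tau$ form a subsequence of those visited by $A$. So its total movement on $y$ is at most that of $A$.

Its conditional expected movement in a step is $\min(r,1/\tau)$. If $r\le1/\tau$, it pays the same service cost as $A$. Otherwise its service cost is at most 1, which is $\tau$ times its expected movement. Summing gives $c(A_\tau,y)\le(1+\tau)c(A,y)$. Each further request costs at most $1+1/\tau\le2/\tau$ in expectation. ∎

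*Proof of Theorem 4.* Let $ALG_\tau$ be the slowed version of $ALG$. Apply Lemma 14 to $YV$, and then apply (1) to $X$ and $Y$. Since $c(\pi,X)\le c(\pi,XU)$,
$$c(ALG_\tau,p)\le(1+\tau)\big[(1+\varepsilon)OPT_{\hat p}+\Gamma\big]+2\,\mathbb E|V|/\tau,$$
where $\Gamma$ is as in (3) with $\eta'$ in place of $\eta$. Stabilizing and slowing an optimal policy for $p$ likewise gives
$$OPT_{\hat p}\le(1+\tau)\big[(1+\varepsilon)OPT_p+\Gamma\big]+2\,\mathbb E|U|/\tau.$$
So the loss is $O((\tau+\varepsilon)OPT_p+\Gamma+\zeta/\tau)$.

If $\eta'>0$, choose $\varepsilon$ as in the proof of Theorem 1. If $\eta'=0$, then $X=Y$, and the additive guarantee of Theorem 2 gives both inequalities with $\varepsilon=0$ and $\Gamma=\delta D$. ∎

For ski rental, use states "rent" and "own" at distance $b$, and one request that costs 1 in the first state and 0 in the second. Keeping the skis is never worse than returning to "rent", so an algorithm for this system gives a ski rental algorithm of no greater cost.

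Here $OPT_p\le b$. Taking $X=Y$ to be the shorter of two optimally coupled seasons gives $\eta'=0$ and $\zeta=\eta$. With $\tau=\delta=1/\sqrt b$, the loss is $O(\sqrt b\max(\eta,1))$. If $R$ buys immediately, Theorem 1(c) with $\varepsilon=1$ bounds the cost by $O(b\log b)$ for $b\ge2$.

## C Tightness in the remaining parameters

*Proof of Theorem 6.* A *free* request has zero service cost everywhere. We build the prefixes in Lemma 9 from free requests, and take $T_1$, $k$ and $B$ from (6).

(a) Use states 0 and 1 at distance $D$, with start state 0. Request $f_i$ costs 0 in state $i$ and $\infty$ in the other state. Request $a$ costs $D$ in state 0 and nothing in state 1. The other $n-3$ requests are free.

A *round* is the word $a\,f_v\,f_0$, where $v$ is a uniform bit. Every policy starts each round in state 0. Moving on $a$ makes the round cost $2D$, and staying makes it cost $D+2Dv$. On $j$ independent rounds, every policy therefore has expected cost $2Dj$. By the moment inequality in (5), the policies "always move" and "always stay" have advantage
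$$\Delta=\frac D2\,\mathbb E\Big|\sum_{i\le j}(2v_i-1)\Big|\ge\frac D2\sqrt{j/3}.$$
For $j\ge192$, this gives $\Delta-2D\ge\frac D4\sqrt{j/3}$.

There are at least $\binom{T_1}k(n-4)^k\ge2^{B'}$ available prefixes, where
$$B'=\lfloor k\log_2((n-4)T_1/k)\rfloor=\Omega(H(\eta)).$$
Apply Lemma 9 with $h=\min(B',\lfloor m/192\rfloor)$ segments of $j=\lfloor m/h\rfloor$ rounds each. The inputs have length at most $T_1+3m\le T$. The loss is
$$\Omega(D\sqrt{mh})=\Omega\big(D\min(m,\sqrt{mH(\eta)})\big),$$
and "always move" shows that $OPT_p\le2Dm$.

(b) Here $B=\Theta(\eta\ln T)=\Theta(H(\eta))$, and $B\le T/4$ for large $T$. Let $S=\{0,1\}^B$, with all distances equal to $D$. Request $(i,v)$ costs 0 in states whose $i$th bit is $v$, and $\infty$ elsewhere. The other $n-2B\ge2$ requests are free.

Let $\mu$ be the law of $(1,v_1)\cdots(B,v_B)$ for independent uniform bits. Each request forces a move with probability $1/2$, so $OPT_\mu\ge DB/2$. The best of the $2^B$ constant policies pays at most $D$. Lemma 9 with $h=1$ gives loss at least $DB/2-3D=\Omega(DH(\eta))$. A policy that decodes the free prefix moves at most once, so $OPT_p\le D$. ∎
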